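\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\bpi}{{\boldsymbol \pi}}
\newcommand{\bN}{{\boldsymbol N}}
\newcommand{\Ic}{I_{\rm con}}
\newcommand{\Ia}{I_{\rm mar}}

\begin{document}

\title{\bf Conditional tests of homogeneity in a large number of groups: uniformly nearly efficient for two categories, but not for five}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} Two multinomial populations are compared in each of many groups, using samples of sizes $n_1,n_2\geq 2$ per group. Conditioning on the category totals of each group removes the nuisance parameters and gives exact tests. We study what this costs when the pairs of probability vectors are drawn independently from an arbitrary distribution. Let $n=n_1+n_2$ and $m=\min(n_1,n_2)$. For two categories, the largest possible share of the Kullback--Leibler information carried by the totals has exact order $\log m/\{m\log(n/m)\}$. Hence the Bahadur efficiency of a single permutation test tends to one as $m$ grows, uniformly over these alternatives. For two categories and fixed sample sizes, we characterize the detectable sequences of such alternatives and give a simple permutation test that detects all of them. With five or more categories, and any fixed sample sizes, there are alternatives that can be detected from the totals alone although every conditional test is asymptotically powerless. The same holds for three and four categories when $n_1=n_2=2$; other sample sizes are left open in these two cases.

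\section{Introduction}

\subsection{Motivation}

Alba-Fern\'andez, Jim\'enez-Gamero and Ariza-L\'opez \cite{AJA} compare two populations, with respect to a variable with $d$ categories, within each of $k$ groups. Taking the same sample sizes in all groups, the data are independent vectors
\[
\bN_{1r}\sim\mathcal M(n_1;\bpi_{1r}),\qquad \bN_{2r}\sim\mathcal M(n_2;\bpi_{2r}),\qquad 1\leq r\leq k,
\]
and the null hypothesis is
\[
H_0:\ \bpi_{1r}=\bpi_{2r},\quad 1\leq r\leq k.
\]
When $k$ is large and the samples are small, they find that the chi-square and likelihood ratio statistics cannot be calibrated in the usual way, because their null moments depend on the unknown probabilities. They propose instead a normalized sum $T_U$ of unbiased estimators of $\|\bpi_{1r}-\bpi_{2r}\|^2$. In their power study the pairs $(\bpi_{1r},\bpi_{2r})$ are drawn at random, and whether $T_U$ beats the pooled chi-square test depends on the distribution used. This leaves two questions. Which alternatives can be detected at all? Is there one test that is nearly the best against all of them?

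The classical way to remove the unknown probabilities is to condition on the \emph{margins} $T_r=\bN_{1r}+\bN_{2r}$, that is, to permute the population labels within each group. It has long been disputed whether this wastes information \cite{Fisher,Barnard,Yates}. The margin of one table says little. But its law is not multinomial when the two populations differ, and this evidence accumulates over many tables.

We show that the answer depends on the number of categories. For $d=2$ and $n_1,n_2\geq2$, the margins carry a share of the information that is small uniformly over all distributions of the pairs, and we find the exact order of the worst case (Theorem \ref{main}). For fixed sample sizes, this yields an explicit detection criterion and an exact test attaining it (Theorem \ref{universal}). For $d\geq5$, the margins can carry essentially all the information, whatever the sample sizes (Theorem \ref{five}).

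\subsection{Related work}

The information in the margins of a $2\times2$ table with a given pair of probabilities was studied by Plackett \cite{Plackett} and Chernoff \cite{Chernoff}. Schervish et al.\ \cite{SKSS} prove that the share of Fisher information about the odds ratio lost by conditioning vanishes in large samples, and \cite{loss} bounds that share and studies its uniformity. Lindsay \cite{Lindsay} treats the efficiency of conditional scores for a common parameter when the nuisance parameters are random. Conditional and unconditional e-values are compared in \cite{Hao} for simple alternatives near the null, in \cite{GGG} for regular priors on the alternative, and in \cite{Wang} for contingency tables.

Bounds for a single pair of probabilities do not extend to heterogeneous groups by averaging. Effects of opposite signs can cancel, and null groups can hide the others, so the conditional information may be far below its average over the groups. To our knowledge, no earlier result bounds the information in the margins by any multiple of the conditional information uniformly over mixing distributions.

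Minimax rates for discrete conditional independence are studied in \cite{CDKS}, and \cite{KNBW} shows that permutation tests attain the upper bounds found there. Those results concern the worst alternative at a given distance, whereas we compare tests at each mixing distribution. Our counterexample borrows from \cite{CDKS} the device of hiding a signal behind null groups. It combines it with nonnegative polynomials of the kind introduced by Motzkin \cite{Motzkin}; see also \cite{Reznick}.

\subsection{Outline}

Section \ref{lrt} defines the information in the margins and recalls its operational meaning. Section \ref{two} treats two categories, and Section \ref{more} treats more than two. Section \ref{conclusions} concludes. All proofs are in the Appendix.

Unless otherwise stated, $n_1,n_2\geq2$. We write $n=n_1+n_2$ and $m=\min(n_1,n_2)$. The Kullback--Leibler divergence is denoted by $D$. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\leq a\leq Cb$. Constants are absolute unless the sample sizes are declared fixed.

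\section{The likelihood ratio test and its conditional version}\label{lrt}

Under $H_0$, a table $(\bN_{1r},\bN_{2r})$ with margin $t$ has the hypergeometric law $H_t$. A test has \emph{level} $\alpha$ if its rejection probability is at most $\alpha$ for every array of probabilities satisfying $H_0$. It is a \emph{conditional test} of level $\alpha$ if this also holds given any values of $T_1,\ldots,T_k$. Every within-group permutation test is conditional. So is every unbiased test, because the margins are complete under $H_0$.

By the \emph{alternative} $G$ we mean that the pairs $(\bpi_{1r},\bpi_{2r})$ are drawn independently from a distribution $G$. No assumption is made on $G$. Let $P_G$ be the resulting law of one table, and $P_G^T$ that of its margin. Let $\mathcal G_0$ be the set of distributions concentrated on $\{\bpi_1=\bpi_2\}$. By the chain rule,
\[
I(G):=\min_{F\in\mathcal G_0}D(P_G\|P_F)=\Ic(G)+\Ia(G),
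\]
where
\[
\Ic(G)=\sum_tP_G^T(t)\,D\big(P_G(\cdot\mid t)\,\|\,H_t\big),\qquad
\Ia(G)=\min_{F\in\mathcal G_0}D(P_G^T\|P_F^T).
\]

Let $k_x$ be the number of groups whose table is $x$, let $k_t$ be the number whose margin is $t$, and let $t(x)$ be the margin of $x$. The conditional likelihood ratio statistic for the frequencies of the tables is
\[
L_k=\sum_x k_x\log\frac{k_x}{k_{t(x)}H_{t(x)}(x)}.
\]
The next result follows from standard arguments \cite{Hoeffding65,GHK}.

\begin{proposition}\label{stein}
Fix $d,n_1,n_2$ and $G$. Let $\alpha_k$ be the infimum of the levels at which some test has power at least $1/2$ against $G$, and let $\alpha_k^{\rm con}$ be the same infimum for conditional tests. Then
\[
-k^{-1}\log\alpha_k\to I(G),\qquad -k^{-1}\log\alpha_k^{\rm con}\to\Ic(G).
\]
The permutation test based on $L_k$ attains the second limit for every $G$.
\end{proposition}

Thus $\Ic(G)/I(G)$ is the Bahadur efficiency of the best conditional test, relative to the best test that is allowed to know $G$.

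\section{Two categories}\label{two}

In this section $d=2$. A table is a pair of independent counts $X\sim{\rm Bin}(n_1,p)$ and $Y\sim{\rm Bin}(n_2,q)$, its margin is $T=X+Y$, and $G$ is a distribution of $(p,q)$ on $[0,1]^2$.

\subsection{The information in the margins}

Let
\[
\varepsilon=\frac{\log m}{m\log(n/m)}.
\]

\begin{theorem}\label{main}
Let $d=2$. There is an absolute constant $C_*$ such that, for all $n_1,n_2\geq2$ and every $G$,
\[
\Ia(G)\leq C_*\,\varepsilon\,\Ic(G).
\]
The order is sharp for all $n_1,n_2\geq2$: the point mass at $(1,0)$ satisfies $\Ia\geq\varepsilon\Ic/6>0$.
\end{theorem}

Consequently, the permutation test based on $L_k$ has Bahadur efficiency at least $1/(1+C_*\varepsilon)$ against every $G\notin\mathcal G_0$. This includes rare effects, weak effects, effects of both signs and probabilities close to $0$ or $1$.

Some condition on the sample sizes is needed. If $n_1=n_2=1$ and $G$ is uniform on $\{(0,1),(1,0)\}$, then $\Ic(G)=0$ and $\Ia(G)=\log2$.

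Because the bound is uniform in $G$, it has a consequence that involves no mixing distribution. An \emph{e-variable} is a nonnegative function of a table with mean at most one whenever $\bpi_1=\bpi_2$. Call it \emph{conditional} if its mean is at most one under every $H_t$.

\begin{corollary}\label{evalue}
Let $d=2$ and $n_1,n_2\geq2$. For every positive e-variable $e$ there is a conditional e-variable $e'$ such that
\[
E_{p,q}\log e'\geq\frac{E_{p,q}\log e}{1+C_*\varepsilon}\qquad\mbox{for all }(p,q)\in[0,1]^2.
\]
\end{corollary}

Independent e-variables are combined by multiplication. So the corollary can be applied group by group, with nonrandom probabilities and unequal sample sizes.

\subsection{The new test}

For fixed sample sizes, two statistics per margin are enough for detection. Let
\[
U_1=\frac X{n_1}-\frac Y{n_2},\qquad
U_2=\frac{X(X-1)}{n_1(n_1-1)}-\frac{2XY}{n_1n_2}+\frac{Y(Y-1)}{n_2(n_2-1)}.
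\]
Up to constant factors, $U_1$ is the summand of the Mantel--Haenszel statistic \cite{MH} and $U_2$ is the summand of $T_U$. We add them up separately for each value of the margin:
\[
W_k=\sum_{j=1}^2\sum_{t=j}^{n-j}\frac1{k_t\,{\rm var}_{H_t}(U_j)}\Big(\sum_{r:\,T_r=t}U_{j,r}\Big)^2,
\]
with $0/0=0$. There are $2n-4$ terms. The permutation test based on $W_k$ has level $\alpha$ for every $k$.

Let $P^{(j)}_{pq}$ be the law of the sum of independent ${\rm Bin}(n_1-j,p)$ and ${\rm Bin}(n_2-j,q)$ variables, and define
\[
J(G)=\sum_{j=1}^2\sum_{t=j}^{n-j}\frac1{P^T_G(t)}\Big\{\int(p-q)^jP^{(j)}_{pq}(t-j)\,dG(p,q)\Big\}^2.
\]

\begin{theorem}\label{universal}
Let $d=2$ and fix $n_1,n_2\geq2$. Then $I(G)\asymp J(G)$ uniformly in $G$. For any sequence of alternatives $G_k$, the following are equivalent.
\begin{itemize}\itemsep=0pt
\item[(a)] For every $\alpha\in(0,1)$, some sequence of level $\alpha$ tests, possibly depending on $G_k$, has power tending to one.
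\item[(b)] $kJ(G_k)\to\infty$.
\item[(c)] For every $\alpha\in(0,1)$, the permutation test based on $W_k$ has power tending to one.
\end{itemize}
That (b) implies (c) also holds for nonrandom arrays, with $G_k$ the empirical distribution of the $k$ pairs.
\end{theorem}

For example, let $n\geq5$. Let $G_k$ put mass $(\log k)/k$ at $(1/4,3/4)$ and the rest at $p=q=k^{-1/(n-2)}$. The term $j=2$, $t=n-2$ gives $kJ(G_k)\geq c\log k$, so the test is consistent. In contrast, the non-null groups change $\sum_rU_{2,r}$ by only $O_P(\log k)$, while its standard deviation has order $k^{1/2-1/(n-2)}$.

\section{More than two categories}\label{more}

\begin{theorem}\label{five}
Fix $d\geq5$ and $n_1,n_2\geq2$, or $d\geq3$ and $n_1=n_2=2$. There are $c>0$, a positive e-variable $e(T)$ depending only on the margin, and alternatives $G_k$, such that the following hold for every $\alpha\in(0,1)$.
\begin{itemize}\itemsep=0pt
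\item[(a)] The test that rejects when $\prod_{r=1}^ke(T_r)\geq1/\alpha$ has level $\alpha$, and its power against $G_k$ tends to one.
\item[(b)] Every conditional test of level $\alpha$ has power at most $\alpha+o(1)$ against $G_k$, even if it depends on $G_k$ and uses $\lfloor k^{1+c}\rfloor$ groups.
\end{itemize}
Moreover, $\Ic(G_k)/I(G_k)\to0$.
\end{theorem}

The test in (a) establishes that the populations differ without knowing which population any observation came from. Theorems \ref{main} and \ref{five} together show that $\sup_{G\notin\mathcal G_0}\Ia(G)/\Ic(G)$ is finite for all $n_1,n_2\geq2$ if and only if $d=2$.

In the non-null groups of the construction, one category occurs in only one of the populations, chosen at random. A conditional test can notice this only in tables where that category occurs at least twice, and those tables are swamped by null groups. The frequencies of a few other margins then violate a polynomial inequality that holds throughout $H_0$.

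\section{Conclusions}\label{conclusions}

For a binary response, with at least two observations from each population in each group, conditioning loses a fraction $O(\varepsilon)$ of the information, whatever the mixing distribution. For fixed sample sizes, the pooled difference and the statistic of \cite{AJA}, once separated by margin, detect every sequence of mixing distributions that can be detected. With five categories, no conditional test has either property.

The alternatives in Theorem \ref{five} involve very rare categories and very many groups. They rule out a uniform guarantee, but do not show that permutation tests perform badly on typical data. We have not evaluated $C_*$ numerically. For $d=3,4$, we do not know whether the ratio $\Ia/\Ic$ becomes bounded when the samples are large enough.

\section{Appendix}

\subsection{Auxiliary results for two categories}\label{aux}

For $0\leq t\leq n$, put
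\[
B_t=\binom nt,\qquad s_t=\min(t,n-t),\qquad\sigma_t^2=\frac{t(n-t)}n,\qquad h=\frac{n_1n_2}n.
\]
Then $s_t/2\leq\sigma_t^2\leq s_t$ and $m/2\leq h\leq m$. Let $b_\pi$ be the ${\rm Bin}(n,\pi)$ law, and let $\phi(u)=\min(u^2,u)$ for $u\geq0$.

Fix $(p,q)\in(0,1)^2$ and let $P_{pq}$ be the law of $T$. Write $p'=1-p$, $q'=1-q$, $x=p/p'$, $y=q/q'$ and $\omega=x/y$. A \emph{tilt} multiplies both odds $x,y$ by the same number. It multiplies $P_{pq}(t)$ by a geometric sequence and does not change the conditional laws given $T$. For real $t\in(0,n)$, let $(p_t,q_t)$ be the tilt under which $E(T)=t$, and put
\[
\zeta_t=\zeta_t(p,q)=h(p_t-q_t)^2/\sigma_t^2.
\]
The variance of $T$ under that tilt is
\begin{equation}\label{vt}
v_t=n_1p_tp_t'+n_2q_tq_t'=\sigma_t^2(1-\zeta_t).
\end{equation}
So $\zeta_t\in[0,1)$ is the relative deficit of variance with respect to a binomial law. We will bound $\Ia$ from above, and $\Ic$ from below, in terms of this quantity.

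\begin{lemma}\label{slow}
For integers $1\leq t,j\leq n-1$, $\zeta_t\leq2(1+|t-j|)^{10}\zeta_j$. If $|t-j|\leq s_j/2$, then $\zeta_t\asymp\zeta_j$.
\end{lemma}

\begin{lemma}\label{gap}
Let $a_t=P_{pq}(t)/B_t$ and, for $1\leq t\leq n-1$, let $\gamma_t=1-a_{t-1}a_{t+1}/a_t^2$. Then
\[
0\leq\gamma_t\leq\min\Big\{\frac{8\zeta_t}{\sigma_t^2(1-\zeta_t)},\,32\zeta_t\Big\},\qquad\gamma_1,\gamma_{n-1}\leq\frac12.
\]
\end{lemma}

\begin{lemma}\label{signal}
For $j=1,2$,
\begin{equation}\label{Uj}
E_{p,q}\{U_j1(T=t)\}=(p-q)^jP^{(j)}_{pq}(t-j).
\end{equation}
For $2\leq t\leq n-2$, $E_{p,q}(U_2\mid T=t)\geq(p_t-q_t)^2/400$.
\end{lemma}

\begin{lemma}\label{cond}
Let $G$ be concentrated on $(0,1)^2$. Put $P_t=P_G^T(t)$, $N_t=\max(m,s_t)$ and
\[
z_t=\frac1{P_t}\int\zeta_t(p,q)P_{pq}(t)\,dG,\qquad K_t=N_t\log(n/N_t).
\]
Then $\Ic(G)\geq c\sum_{t=2}^{n-2}P_t\,\phi(K_tz_t)$.
\end{lemma}

The next lemma is the main step. Its right-hand side omits the margins $0,1,n-1,n$, at which $U_2$ vanishes.

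\begin{lemma}\label{key}
Let $R_0,\ldots,R_n>0$ satisfy $\sum_tR_tb_\pi(t)\leq1$ for all $\pi\in[0,1]$. Put $f_t=\min(|R_t-1|,1)$. Let $w_t\geq f_t$ be positive numbers such that the sequence $w_t\sqrt{B_t}$ is log-concave. Then, for every $(p,q)\in(0,1)^2$,
\[
\sum_{t=0}^nP_{pq}(t)\log R_t\leq C\sum_{t=2}^{n-2}P_{pq}(t)\Big(f_t+\frac{w_t}{s_t}\Big)\zeta_t\log s_t.
\]
\end{lemma}

\subsection{Proofs}

We use the following known facts.
\begin{itemize}\itemsep=0pt
\item[(F1)] The law $P$ of a sum of independent Bernoulli variables is log-concave. If its mean is at least the integer $j$, then $P(j-1)\leq P(j)$. If its mean is at most $j$, then $P(j+1)\leq P(j)$ \cite{Samuels}. In particular, an integer mean is a mode.
\item[(F2)] Given $T$, each cell of a $2\times2$ table is distributed as a nonnegative constant plus a sum of independent Bernoulli variables \cite{KY}. So its conditional variance is at most its conditional mean.
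\item[(F3)] The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable \cite{Hoeffding63}.
\item[(F4)] If $\xi$ is Bernoulli with mean $\theta\leq1/2$, then $\log E\exp\{\lambda(\xi-\theta)\}\leq C\lambda^2/\log(1/\theta)$ for all real $\lambda$. This follows from the Kearns--Saul inequality; see \cite{BK}.
\item[(F5)] $D(P\|Q)=\sup_g\{E_Pg-\log E_Q\exp(g)\}$.
\end{itemize}

\noindent{\bf Proof of Proposition \ref{stein}}\hspace{4pt}
Let $F$ attain $I(G)$. Let $P_G^0$ be the law with margin law $P_G^T$ and conditional laws $H_t$, so that $D(P_G\|P_G^0)=\Ic(G)$. A level $\alpha$ test rejects with probability at most $\alpha$ under $P_F^{\otimes k}$. A conditional one also does so under $(P_G^0)^{\otimes k}$. Stein's lemma gives both upper bounds.

Differentiating the divergence at $F$ towards a point mass in $\mathcal G_0$ shows that $P_G/P_F$, with $0/0=0$, is an e-variable. Applying Markov's inequality under $H_0$ to its product over the groups, and the law of large numbers under $G$, gives the first lower bound.

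Given the margins, a vector $(k_x)$ has null probability at most $\exp(-L_k)$, and there are at most $(k+1)^C$ such vectors. So the permutation $p$-value is at most $(k+1)^C\exp(-L_k)$. Finally, $L_k/k\to\Ic(G)$ almost surely. $\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{slow}}\hspace{4pt}
Assume $p\neq q$. If the odds are multiplied by $\exp(\tau)$, then $dt/d\tau=v_t$ and $d\log|p_t-q_t|/d\tau=1-p_t-q_t$. Also $|d\log\sigma_t^2/dt|\leq1/\sigma_t^2$. By \eqref{vt}, wherever $\zeta_t\leq1/2$,
\[
|d\log\zeta_t/dt|\leq2/v_t+1/\sigma_t^2\leq5/\sigma_t^2.
\]
The derivative of $\log\{t/(n-t)\}$ is $1/\sigma_t^2$. Hence $\log\min(\zeta_t,1/2)$ is a $5$-Lipschitz function of $\log\{t/(n-t)\}$. Between $j$ and $t$, the latter changes by at most $2\log(1+|t-j|)$, and by at most $\log3$ if $|t-j|\leq s_j/2$. Since $\zeta_t\leq2\min(\zeta_t,1/2)$, both claims follow. $\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{gap}}\hspace{4pt}
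Let $\mu_1,\mu_1',\mu_2,\mu_2'$ be the conditional means of $X,n_1-X,Y,n_2-Y$ given $T=t$, and let $V$ be their common conditional variance. Changing one failure into a success, or conversely, gives
\[
\frac{a_{t+1}}{a_t}=\frac{\mu_1'x+\mu_2'y}{n-t},\qquad\frac{a_{t-1}}{a_t}=\frac{\mu_1/x+\mu_2/y}t.
\]
Exchanging a success and a failure between the samples gives the classical identity $E\{X(n_2-Y)\mid t\}=\omega E\{(n_1-X)Y\mid t\}$, that is,
\[
\mu_1\mu_2'+V=\omega(\mu_1'\mu_2+V).
\]
Multiply the two ratios and use $t(n-t)=(\mu_1+\mu_2)(\mu_1'+\mu_2')$. The result is
\begin{equation}\label{newton}
\gamma_t=\frac V{t(n-t)}\,\frac{(\omega-1)^2}\omega=\frac V{t(n-t)}\,\frac{(p-q)^2}{pp'qq'}\geq0.
\end{equation}

Tilting does not change $\gamma_t$, so take $(p,q)=(p_t,q_t)$. By (F1), $t$ is a mode of $T$. If $T^-$ is the sum with one observation removed, then
\[
P(T=t)=\max_jP(T=j)\geq\tfrac12\max_jP(T^-=j).
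\]
Hence conditioning on $T=t$ at most doubles the probability of either outcome of any observation. By (F2),
\[
V\leq2\min(n_1p,n_1p',n_2q,n_2q')\leq4\min(n_1pp',n_2qq').
\]
Substituting in \eqref{newton} gives $\gamma_t\leq4\zeta_t/\max(n_1pp',n_2qq')\leq8\zeta_t/v_t$. If $\zeta_t\leq1/2$, this is at most $32\zeta_t$, because $\sigma_t^2\geq1/2$. Otherwise $\gamma_t\leq1\leq2\zeta_t$.

Finally, since $n_1,n_2\geq2$,
\[
1-\gamma_1=\frac n{n-1}\,\frac{n_1(n_1-1)x^2+2n_1n_2xy+n_2(n_2-1)y^2}{(n_1x+n_2y)^2}\geq\frac12.
\]
Interchanging the categories gives the bound for $\gamma_{n-1}$. $\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{signal}}\hspace{4pt}
Let $X_i,Y_i$ be the individual binary observations. Then $U_j$ is the average of $\prod_{i=1}^j(X_i-Y_i)$ over reorderings within the samples. This product vanishes unless each of the $j$ pairs contains exactly one success, and its mean is $(p-q)^j$. This proves \eqref{Uj}.

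Now take $(p,q)=(p_t,q_t)$ and write $S=P^{(2)}_{pq}$. By \eqref{Uj}, it suffices to show that $P_{pq}(t)\leq400S(t-2)$. Interchanging categories and populations if necessary, assume $p+q\leq1$ and $p\geq q$. The mean of $S$ is $t-2(p+q)\geq t-2$, so $S(t-4)\leq S(t-3)\leq S(t-2)$ by (F1).

We claim that $S(t-1)\leq20S(t-2)$. Changing one failure into a success gives
\[
(t-1)S(t-1)\leq\{(n_1-2)x+(n_2-2)y\}S(t-2).
\]
The expression in braces is at most $10t$ if $p\leq0.9$. It is at most $2t$ if $n_1=2$, because $q\leq1/2$. In both cases the claim follows, as $t\geq2$.

In the remaining case, $p'<0.1$ and $n_1\geq3$. Divide both odds by $4$. This replaces $p'$ by $4p'/(1+3p')\geq3p'$, so the tilted version of $S$ has mean at most
\[
(n_1-2)(1-3p')+n_2q\leq n_1-2-n_1p'+n_2q=t-2.
\]
Applying (F1) to it gives $S(t-1)\leq4S(t-2)$, which proves the claim.

By log-concavity, $S(t)\leq400S(t-2)$. Since $P_{pq}(t)$ is a weighted average of $S(t-4),\ldots,S(t)$, the result follows. $\Box$

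\medskip
\noindent{\bf Proof of Lemma \ref{cond}}\hspace{4pt}
Fix $2\leq t\leq n-2$. By symmetry, assume $n_1=m$ and $t=s_t$. Put
\[
\nu=\min(m,t),\qquad\theta=N_t/n\leq1/2,\qquad L=\log(1/\theta),\qquad\mu=mt/n=\nu\theta.
\]
Under $H_t$, $X$ is the number of marked items in a sample of size $\nu$, drawn without replacement from $n$ items of which $N_t$ are marked. Direct calculation gives
\[
h^2U_2=(X-\mu)^2-\frac{n_2^2}{n^2}\,\frac{X(n_1-X)}{n_1-1}-\frac{n_1^2}{n^2}\,\frac{Y(n_2-Y)}{n_2-1},
\]
so $h^2|U_2|\leq(X-\mu)^2+X+\mu$.

By (F3) and (F4), $X-\mu$ is sub-Gaussian under $H_t$ with variance parameter $C\nu/L$. Thus $E_{H_t}\exp\{cL(X-\mu)^2/\nu\}\leq2$. By (F3) and convexity,
\[
\log E_{H_t}\exp(LX/\nu)\leq\nu\theta\{\exp(L/\nu)-1\}\leq\theta\{\exp(L)-1\}\leq1.
\]
Also $L\mu/\nu\leq1$. Therefore $g=Lh^2U_2/\nu$ satisfies $E_{H_t}\exp(c|g|)\leq C$, by the Cauchy--Schwarz inequality. Since $E_{H_t}g=0$ by \eqref{Uj}, we get $\log E_{H_t}\exp(\lambda g)\leq C\lambda^2$ for $0\leq\lambda\leq c$.

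On the other hand, Lemma \ref{signal} and $mt=\nu N_t$ give
\[
E_G(g\mid T=t)\geq\frac{Lh\sigma_t^2z_t}{400\nu}\geq\frac{K_tz_t}{1600}.
\]
Use $\lambda g$ in (F5), with $\lambda$ a small constant times $\min(K_tz_t,1)$. This gives $D(P_G(\cdot\mid t)\|H_t)\geq c\phi(K_tz_t)$. Multiply by $P_t$ and sum over $t$. $\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{key}}\hspace{4pt}
Denote the left-hand side by $\mathcal L$.

\emph{Step 1: comparison with a binomial law.} Let $\ell_t$ be a geometric sequence with $\ell_t\geq a_t$ for all $t$. Then $\ell_tB_t$ is a multiple of a binomial law, so $\sum_t\ell_tB_t(R_t-1)\leq0$. Using $\log R_t\leq R_t-1$ and $(1-R_t)_+\leq f_t$, we obtain
\begin{equation}\label{c1}
\mathcal L\leq\sum_t(\ell_t-a_t)B_tf_t
\end{equation}
and
\begin{equation}\label{c2}
\sum_tP_{pq}(t)(R_t-1)_+\leq\sum_t\ell_tB_tf_t.
\end{equation}
The law $b_{t/n}$ has mode $t$ and variance at most $s_t$. By Chebyshev's inequality, $R_t\leq1/b_{t/n}(t)\leq C(1+s_t)$, so
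\begin{equation}\label{c3}
(R_t-1)_+\leq C(1+s_t)f_t.
\end{equation}

For $1\leq j\leq n-1$, call a geometric sequence $\ell$ a \emph{tangent at $j$} if $\ell_j=a_j$ and its ratio lies in $[a_{j+1}/a_j,\,a_j/a_{j-1}]$. By Lemma \ref{gap}, $a$ is log-concave. Multiplying successive ratios shows that a tangent at $j$ satisfies
\begin{equation}\label{tan}
1\geq a_t/\ell_t\geq\prod_i(1-\gamma_i)^{|t-j|},
\end{equation}
where $i$ runs from $j$, included, to $t$, excluded.

Put $\eta_t=a_tB_tw_t$ and $\tilde\eta_t=\ell_tB_tw_t$. Both sequences are log-concave, and remain so after division by $\sqrt{B_t}$. The $t$-th term of \eqref{c1} is at most $\tilde\eta_t(1-a_t/\ell_t)$. Let $j$ maximize $\eta_j$ over $\{0,\ldots,n\}$. We choose the tangent according to $j$.

\emph{Step 2: the maximum is near an end.} Suppose $j\leq1$; the case $j\geq n-1$ is symmetric. Take the tangent at $1$ with $\ell_0=a_0$. The terms $t=0,1$ of \eqref{c1} vanish. Since $\gamma_1\leq1/2$, we have $\tilde\eta_2\leq2\eta_2\leq2\eta_1=2\tilde\eta_1$. Log-concavity of $\tilde\eta_t/\sqrt{B_t}$ then gives
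\[
\tilde\eta_{t+1}/\tilde\eta_t\leq2\sqrt{2/(t+1)},\qquad 2\leq t<n.
\]
By \eqref{tan} and Lemmas \ref{slow} and \ref{gap}, $1-a_t/\ell_t\leq Ct^{12}\zeta_2$. Hence $\mathcal L\leq C\zeta_2\eta_2=C\zeta_2P_{pq}(2)w_2$, which suffices.

\emph{Step 3: the maximum is in the interior.} Suppose $2\leq j\leq n-2$. Write $s=s_j$, $\Delta=|t-j|$ and $\beta_t=B_tw_t$. Because $\eta_{j\pm1}\leq\eta_j$, the nonempty intervals
\[
[a_{j+1}/a_j,\ a_j/a_{j-1}]\quad\mbox{and}\quad[\beta_{j-1}/\beta_j,\ \beta_j/\beta_{j+1}]
\]
intersect. Take the tangent at $j$ whose ratio is a common point. Then $\tilde\eta$ also has its maximum at $j$, and $\tilde\eta_j=\eta_j$. For $0\leq u<n-j$, log-concavity of $\tilde\eta_t/\sqrt{B_t}$ gives
\[
\frac{\tilde\eta_{j+u+1}}{\tilde\eta_{j+u}}\leq\Big\{\frac{j+1}{j+1+u}\cdot\frac{n-j-u}{n-j}\Big\}^{1/2}\leq\Big(1+\frac u{s+1}\Big)^{-1/2}.
\]
The same bound holds to the left of $j$. Multiplying, and using $\log(1+v)\geq v/(1+v)$,
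\begin{equation}\label{decay}
\eta_t\leq\tilde\eta_t\leq C\eta_j\exp\Big\{-\frac{\Delta^2}{4(s+\Delta)}\Big\}.
\end{equation}
By \eqref{tan} and Lemmas \ref{slow} and \ref{gap},
\begin{equation}\label{crude}
1-a_t/\ell_t\leq C(1+\Delta)^{12}\zeta_j.
\end{equation}
If $s$ is at most an absolute constant, then \eqref{c1}, \eqref{decay} and \eqref{crude} give $\mathcal L\leq C\zeta_j\eta_j$, which suffices.

So assume that $11\sqrt{s\log s}\leq s/2$, and let
\[
\Lambda=\{t:\Delta\leq11\sqrt{s\log s}\}\subset\{2,\ldots,n-2\}.
\]
Treating $\Delta\leq s$ and $\Delta>s$ separately in \eqref{decay}, we get
\begin{equation}\label{tail}
\sum_{t\notin\Lambda}(s+\Delta)^{12}\tilde\eta_t\leq C\eta_j/s.
\end{equation}
On $\Lambda$, $s_t\asymp s$ and $\zeta_t\asymp\zeta_j$. It is therefore enough to prove that
\begin{equation}\label{goal}
\mathcal L\leq C\kappa\Gamma,\qquad\mbox{where}\quad\kappa=\zeta_j\log s,\quad\Gamma=\sum_{t\in\Lambda}P_{pq}(t)f_t+\frac{\eta_j}s.
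\end{equation}

Choose a small absolute constant $c_0>0$ such that $\zeta_j\leq c_0$ implies $\zeta_t\leq1/64$ on $\Lambda$. Lemma \ref{gap} then gives $\gamma_t\leq\min(1/2,C\zeta_j/s)$ on $\Lambda$. By \eqref{tan},
\begin{equation}\label{window}
\ell_t\leq\exp(C\kappa)\,a_t\quad\mbox{for }t\in\Lambda,\qquad\mbox{provided }\zeta_j\leq c_0.
\end{equation}
If $\zeta_j\leq c_0$ and $\kappa\leq1$, use \eqref{window} for the terms of \eqref{c1} in $\Lambda$, and \eqref{crude} and \eqref{tail} for the others. This proves \eqref{goal}.

\emph{Step 4: large $\kappa$.} It remains to treat the cases $\zeta_j>c_0$ and $\kappa>1$. In both, $\kappa\geq c$. We claim that, for some $1\leq A\leq C\kappa$,
\begin{equation}\label{plus}
\sum_tP_{pq}(t)(R_t-1)_+\leq\exp(A)\,\Gamma.
\end{equation}
If $\zeta_j\leq c_0$, this follows from \eqref{c2}, \eqref{window} and \eqref{tail}. If $\zeta_j>c_0$, then \eqref{c3} and \eqref{tail} bound the left-hand side by $Cs\Gamma$, and $\log(Cs)\leq C\kappa$.

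Next,
\[
\log R_t\leq Af_t+\exp(-A)(R_t-1)_+.
\]
Indeed, if $R_t\leq2$ then $\log R_t\leq f_t$. If $R_t>2$, then $f_t=1$ and $\log R_t\leq A+\exp(-A)R_t-1$. Finally, $\sum_tP_{pq}(t)f_t\leq C\Gamma$ by \eqref{tail}. Together with \eqref{plus}, this gives $\mathcal L\leq CA\Gamma+\Gamma$, and hence \eqref{goal}. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{main}}\hspace{4pt}
As functions of $P_G$, $\Ic$ is continuous and $\Ia$ is lower semicontinuous. So we may assume that $G$ is concentrated on $(0,1)^2$. We may also assume that $\Ia=\Ia(G)>0$. We use the notation of Lemma \ref{cond}.

Let $Q_t=\int b_\pi(t)\,dF(\pi)$ be the binomial mixture that attains $\Ia$, and put $R_t=P_t/Q_t$. All $P_t$ and $Q_t$ are positive. Differentiating towards $b_\pi$ gives $\sum_tR_tb_\pi(t)\leq1$ for every $\pi$. Let $f_t=\min(|R_t-1|,1)$. We have
\[
\Ia=\sum_tQ_t(R_t\log R_t-R_t+1),
\]
and $u\log u-u+1\geq c(1+u)\min\{(u-1)^2,1\}$ for $u>0$. Hence, for an absolute constant $C_0$,
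\begin{equation}\label{f2}
\sum_t(P_t+Q_t)f_t^2\leq C_0\Ia.
\end{equation}

Define $w_t=\min\{1,(C_0\Ia/Q_t)^{1/2}\}$. By \eqref{f2}, $w_t\geq f_t$. The sequence $Q_t/B_t$ is log-convex by the Cauchy--Schwarz inequality. So $w_t\sqrt{B_t}$ is the minimum of two log-concave sequences, and is log-concave. Moreover, $P_tw_t^2\leq2C_0\Ia$. This is immediate if $R_t\leq2$, and follows from \eqref{f2} if $R_t>2$, since then $f_t=1$. As $\sum_{t=2}^{n-2}s_t^{-2}\leq2$, the numbers $f_t^*=f_t+w_t/s_t$ satisfy
\begin{equation}\label{fstar}
0\leq f_t^*\leq2,\qquad\sum_{t=2}^{n-2}P_t(f_t^*)^2\leq C\Ia.
\end{equation}

Integrating the inequality of Lemma \ref{key} with respect to $G$ gives
\[
\Ia\leq C\sum_{t=2}^{n-2}P_tf_t^*z_t\log s_t.
\]
For $0\leq f\leq2$, $u\geq0$ and $0<\delta\leq1$, we have $fu\leq\delta f^2+(2/\delta)\phi(u)$. Choose $\delta$ to be a small absolute constant and use \eqref{fstar}. Then
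\begin{equation}\label{absorb}
\Ia\leq\tfrac12\Ia+C\sum_{t=2}^{n-2}P_t\,\phi(z_t\log s_t).
\end{equation}

We have $\log s_t\leq C\varepsilon K_t$. This is clear if $s_t\leq m$. If $s_t=\lambda m$ with $\lambda>1$, then $m\geq2$ and $n/s_t\geq2$ give
\[
\frac{\log s_t}{K_t}\leq\varepsilon\,\frac{(1+\log_2\lambda)^2}\lambda\leq C\varepsilon.
\]
Since $\varepsilon\leq1$, it follows that $\phi(z_t\log s_t)\leq C\varepsilon\phi(K_tz_t)$. Now \eqref{absorb} and Lemma \ref{cond} prove the upper bound.

For the point mass at $(1,0)$, the table is constant and $T=n_1$. Thus $\Ic=\log\binom nm\leq3m\log(n/m)$. By Stirling's bounds, $\Ia=-\log b_{n_1/n}(n_1)\geq\frac12\log(2\pi h)\geq\frac12\log m$. $\Box$

\medskip
\noindent{\bf Proof of Corollary \ref{evalue}}\hspace{4pt}
Let $\mathcal C$ be the convex set of real functions $g$ on tables such that $E_{H_t}\exp(g)\leq1$ for all $t$. By (F5), $\Ic(G)=\sup_{g\in\mathcal C}E_Gg$ and $E_G\log e\leq I(G)$. Theorem \ref{main} gives
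\[
\inf_G\sup_{g\in\mathcal C}E_G\Big(g-\frac{\log e}{1+C_*\varepsilon}\Big)\geq0.
\]
The laws $P_G$ form a compact convex set, and the expectation is affine in each argument. By the minimax theorem, the infimum and supremum can be interchanged. Take a maximizing sequence $g_i$. The functions $\exp(g_i)$ are uniformly bounded on the finite set of tables, and any limit point $e'$ has the stated properties. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{universal}}\hspace{4pt}
Here constants may depend on $n_1,n_2$. By Theorem \ref{main}, Pinsker's inequality and the bound $D\leq\chi^2$,
\[
I(G)\asymp\Ic(G)\asymp\sum_{t=1}^{n-1}P_G^T(t)\,\|P_G(\cdot\mid t)-H_t\|^2.
\]
By \eqref{Uj}, $J(G)=\sum_{j,t}P_G^T(t)\{E_G(U_j\mid t)\}^2$. The $U_j$ are bounded and have mean zero under $H_t$, so $J(G)\leq CI(G)$.

For the converse, $P_G(\cdot\mid t)$ is a mixture of the conditional laws $H_{t,\omega}$ with odds ratio $\omega\in[0,\infty]$. Let $u_j(\omega)$ be the mean of $U_j$ under $H_{t,\omega}$. We claim that there is a vector $\boldsymbol c_t$ such that
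\begin{equation}\label{taylor}
\|H_{t,\omega}-H_t-u_1(\omega)\boldsymbol c_t\|\leq Cu_2(\omega)\qquad\mbox{for all }\omega.
\end{equation}
If $t\in\{1,n-1\}$, there are only two tables, and the left-hand side can be made zero. Let $2\leq t\leq n-2$. Since $u_1'(1)>0$, we can choose $\boldsymbol c_t$ to cancel the first derivative at $\omega=1$. The left-hand side is then at most $C\min(\log^2\omega,1)$. By \eqref{Uj},
\[
u_2(\omega)=\frac{(\omega-1)^2\sum_a\binom{n_1-2}a\binom{n_2-2}{t-2-a}\omega^a}{\sum_a\binom{n_1}a\binom{n_2}{t-a}\omega^a}.
\]
Numerator and denominator have the same highest degree, $\min(n_1,t)$, and the same lowest degree, $\max(0,t-n_2)$. Hence $u_2(\omega)\geq c\min(\log^2\omega,1)$, which proves \eqref{taylor}. Integrating it gives
\[
\|P_G(\cdot\mid t)-H_t\|\leq C\{|E_G(U_1\mid t)|+E_G(U_2\mid t)\},
\]
and so $I(G)\leq CJ(G)$.

Suppose that (b) fails. Along a subsequence there are $F_k\in\mathcal G_0$ and a constant $M$ with $D(P_{G_k}^{\otimes k}\|P_{F_k}^{\otimes k})\leq M$. By the data processing inequality, the power of a level $\alpha$ test is then at most $(M+\log2)/\log(1/\alpha)$. So (a) fails for small $\alpha$.

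Suppose that (b) holds. For each $k$, let $(j,t)$ index the largest term of $J(G_k)$. Put $P=P_{G_k}^T(t)$ and $b=E_{G_k}\{U_j1(T=t)\}$, so that $kb^2/P\to\infty$. The sum $\sum_{r:T_r=t}U_{j,r}$ has mean $kb$ and variance at most $kP$. Also $E(k_t)=kP$. These facts hold for nonrandom arrays too. By the inequalities of Chebyshev and Markov, $W_k\to\infty$ in probability. The permutation mean of $W_k$ is at most $2n-4$, so the permutation $p$-value is at most $(2n-4)/W_k$. This proves (c), which clearly implies (a). $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{five}}\hspace{4pt}
Here constants may depend on $d,n_1,n_2$. Let $M=\max(n_1,n_2)<n$. Margins are vectors $t=(t_1,\ldots,t_d)$ of nonnegative integers with sum $n$. Write $z^t=\prod_iz_i^{t_i}$, and let $\binom nt$ be the multinomial coefficient.

\emph{Step 1: a polynomial.} We construct a form $\Phi(z)=\sum_t\Phi_tz^t$ of degree $n$ with three properties. Let $\mathcal A$ be the convex hull of its exponent vectors.
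\begin{itemize}\itemsep=0pt
\item[(i)] $\Phi\geq0$ on $[0,\infty)^d$.
\item[(ii)] No integer point of $\mathcal A$ has $2\leq t_1\leq M$.
\item[(iii)] The coefficient of $z_1$ in $\Phi$, as a polynomial in $z_2,\ldots,z_d$, is negative at some positive point.
\end{itemize}
The form need not involve all the variables. So it is enough to treat $d=3$ with $n_1=n_2=2$, and $d=5$.

In the first case, write $z=(x,u,w)$ and take
\[
\Phi=w(x^3+u^2w+uw^2-3xuw).
\]
The factor in parentheses becomes Motzkin's form when the variables are replaced by their squares. Property (i) is the arithmetic-geometric mean inequality, and (iii) is clear. A point of $\mathcal A$ with $x$-exponent $2$ has $u$-exponent in $[1/3,2/3]$, which gives (ii).

For $d=5$, write $z=(x,u,v,y,w)$ and take
\[
\Phi=2\big(x^n+uw^{n-1}+uvy^2w^{n-4}\big)+xyw^{n-4}\big\{(u+v-w)^2-uv\big\}.
\]
Property (iii) holds at $u=v=y=1$, $w=2$. For (i), we may put $w=1$. The arithmetic-geometric mean inequality with weights $1/n$, $1/2-1/n$ and $1/2$ gives
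\[
x^n+u+uvy^2\geq xy\,u^{1-1/n}v^{1/2}.
\]
If the expression in braces is negative, then $|u+v-1|<(u+v)/2$, so $u+v<2$. That expression is then at least $-uv\geq-2u^{1-1/n}v^{1/2}$. This proves (i).

For (ii), write an integer point of $\mathcal A$ as a convex combination of exponent vectors. Let $\lambda_1,\lambda_2,\lambda_3$ be the weights of the first three monomials, and let $\lambda_4$ be the total weight of the others. The $y$-exponent is $t_y=2\lambda_3+\lambda_4\in\{0,1,2\}$.
\begin{itemize}\itemsep=0pt
\item If $t_y=2$, then $\lambda_3=1$ and $t_x=0$.
\item If $t_y=0$, then $t_u=\lambda_2\in\{0,1\}$, so $t_x\in\{n,0\}$.
\item If $t_y=1$, then $\lambda_1+\lambda_2=\lambda_3$. We have $t_u,t_v\geq\lambda_3$ and $t_u+t_v\leq\lambda_2+2\lambda_3+2\lambda_4\leq2-\lambda_3$. Since $t_u,t_v$ are integers, $\lambda_3=0$. Hence $\lambda_4=1$ and $t_x=1$.
\end{itemize}

Put $g(t)=-\Phi_t/\binom nt$. This function vanishes outside $\mathcal A$. If $\bpi_1=\bpi_2=\bpi$, then $Eg(T)=-\Phi(\bpi)\leq0$.

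\emph{Step 2: the non-null groups.} For nonzero $z,z'\in[0,\infty)^d$, let $\nu_{z,z'}$ be the measure that gives the table with rows $a,b$ the mass $\binom{n_1}a\binom{n_2}bz^a(z')^b$. It is a positive multiple of the law of a table whose probability vectors are proportional to $z$ and $z'$. Let $z^*$ be the point in (iii) and, for $\xi>0$, put
\[
\nu_0=\tfrac12\,\nu_{(2\xi,z^*),(0,z^*)}+\tfrac12\,\nu_{(0,z^*),(2\xi,z^*)}.
\]
On tables with $t_1\leq1$, $\nu_0$ coincides with the null measure $\nu_{(\xi,z^*),(\xi,z^*)}$. On tables with $t_1>M$, it vanishes. So by (ii),
\[
\int g\,d\nu_0=-\sum_{t:\,t_1\leq1}\Phi_t\,(\xi,z^*)^t.
\]
By (iii), we can fix $\xi$ so large that this integral is positive.

\emph{Step 3: the null groups.} Let $\mathcal B$ be the set of margins with $2\leq t_1\leq M$. Each $t\in\mathcal B$ lies outside $\mathcal A$, and both lie in the hyperplane of vectors with sum $n$. By strict separation, there is $\theta^{(t)}\in\mathbb R^d$ such that
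\[
\langle\theta^{(t)},t\rangle\geq1,\qquad\langle\theta^{(t)},t'\rangle\leq-1\quad\mbox{for all }t'\in\mathcal A.
\]
For $\rho\geq1$, let $z^{(t)}$ have coordinates $\rho^{\theta_i^{(t)}}$. The null measure $\nu_{z^{(t)},z^{(t)}}$ gives mass at least $\rho$ to the margin $t$, and mass at most $C/\rho$ to the margins in $\mathcal A$. Let $Z_\rho$ be the total mass of
\[
\nu_0+\sum_{t\in\mathcal B}\nu_{z^{(t)},z^{(t)}}.
\]
After division by $Z_\rho$, this measure is $P_G$ for a finitely supported $G=G^\rho$. The function $Z_\rho$ is continuous, and $\rho\leq Z_\rho\leq C\rho^K$ for some $K$.

If $t\notin\mathcal B$, then $P_G(\cdot\mid t)=H_t$. If $t\in\mathcal B$, the part of $P_G(\cdot\mid t)$ that comes from $\nu_0$ has weight at most $C/\{Z_\rho P_G^T(t)\}$, and $Z_\rho P_G^T(t)\geq\rho$. Since $D\leq\chi^2$,
\begin{equation}\label{small}
\Ic(G^\rho)\leq\sum_{t\in\mathcal B}\frac C{Z_\rho^2P_G^T(t)}\leq\frac C{\rho Z_\rho}.
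\end{equation}

On the other hand, $P_G(T\in\mathcal A)\leq C/Z_\rho$, and $E_Gg(T)\geq c/Z_\rho$ for large $\rho$. For a small fixed $\delta>0$, $e=1+\delta g$ is a positive e-variable. Using $\log(1+u)\geq u-u^2$ for $|u|\leq1/2$, and taking $\delta$ small enough, we get for large $\rho$
\begin{equation}\label{large}
E_G\log e(T)\geq c/Z_\rho,\qquad E_G\{\log e(T)\}^2\leq C/Z_\rho.
\end{equation}
In particular, $\Ia(G^\rho)\geq c/Z_\rho$ by (F5). With \eqref{small}, this gives $\Ic(G^\rho)/I(G^\rho)\leq C/\rho$.

\emph{Step 4: the powers.} For large $k$, choose $\rho=\rho_k$ with $Z_\rho\sqrt\rho=k$, and let $G_k=G^{\rho_k}$. Then $\sqrt{\rho_k}\geq ck^{1/(2K+1)}\to\infty$.

The test in (a) has level $\alpha$ by Markov's inequality. By \eqref{large}, $\sum_r\log e(T_r)$ has mean at least $c\sqrt{\rho_k}$ and variance at most $C\sqrt{\rho_k}$ under $G_k$. So its power tends to one.

A conditional test of level $\alpha$ based on $k'$ groups rejects with probability at most $\alpha$ under $(P_{G_k}^0)^{\otimes k'}$, where $P_G^0$ is as in the proof of Proposition \ref{stein}. By Pinsker's inequality and \eqref{small}, its power is at most
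\[
\alpha+\{k'\Ic(G_k)/2\}^{1/2}\leq\alpha+C\Big(\frac{k'}{k\sqrt{\rho_k}}\Big)^{1/2}.
\]
This is $\alpha+o(1)$ when $k'\leq k^{1+c}$ with $c<1/(2K+1)$. $\Box$

\end{document}
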